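# Exact Critical Asymptotics for the Unit-Propagation Search Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Unit Clause algorithm is run on a random formula with $N$ variables and $M$ independent clauses, whose lengths follow any fixed law on $\{2,\dots,K\}$. We determine its probability of success up to a factor $1+o(1)$ in the critical window $M=\alpha_RN(1+\epsilon N^{-1/3})$, with $\epsilon$ bounded. For this algorithm, this proves the power law and the stretched exponential law that Deroulers and Monasson derived non-rigorously, and sharpens both. The amplitude of the power law, previously known only numerically, is an explicit Airy integral. The prefactor of the stretched exponential is also explicit, and differs from the predicted one. Both scaling functions are shown to be universal among myopic heuristics whose density of 2-clauses is concentrated around a regular profile with a single non-degenerate critical time. This includes the Generalized Unit Clause heuristic on $2+p$-SAT. For such heuristics the stretched exponential is obtained with an error $O(N^{1/12})$ in the exponent.

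## 1. Introduction

A greedy algorithm makes a single pass over its input and may end without a solution. On random inputs, its probability of success $P_{\rm success}$ typically stays bounded away from zero up to some density of constraints, and vanishes beyond it. This paper concerns the borderline between the two situations.

The standard example is random $K$-SAT, where one has to satisfy $M=\alpha N$ random clauses of $K$ literals over $N$ Boolean variables. The classical algorithms assign one variable at a time, delete the satisfied clauses and erase the false literals. They share the following rule.

> **Unit propagation (UP).** If some clause has a single literal left, make that literal true.

In the absence of unit clauses a heuristic takes over. The simplest one, which together with UP forms the Unit Clause algorithm, is the following.

> **Random heuristic (R).** Give a uniformly random value to a uniformly random unassigned variable.

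Chao and Franco [3] analysed this algorithm, whose threshold on 3-SAT is $\alpha_R=8/3$. Frieze and Suen [4] computed limiting success probabilities for related heuristics below their thresholds. Achlioptas, Kirousis, Kranakis and Krizanc [5] treated $2+p$-SAT, where a fraction $p$ of the clauses have length 3 and the others length 2.

Deroulers and Monasson [1, 2] studied the window $\alpha=\alpha_R(1+\epsilon N^{-1/3})$ by the methods of statistical physics. For $2+p$-SAT they predicted two universality classes:
$$
P_{\rm success}\sim A(\epsilon,p)\,N^{-\frac{1-p}{6(2-5p)}}\quad(p<\tfrac25),\qquad
-\ln P_{\rm success}\sim rN^{1/6}\Phi(k\epsilon)\quad(p\ge\tfrac25). \tag{1}
$$
They expressed $\Phi$ through the Airy function and proposed subleading terms. They obtained $A$ by numerical integration of a partial differential equation. We know of no proof of these predictions in the literature. The probability that a critical 2-SAT formula is *satisfiable* is a different quantity, which stays of order one [7]; its limit was recently determined by Ravelomanana [8].

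The main result of this paper, Theorem 1, is an asymptotic equivalent of $P_{\rm success}$ itself, for the heuristic R and every fixed mixture of clause lengths. It proves (1) for R and gives $A$ in closed form (Theorem 2). For 3-SAT it reads
$$
-\ln P_{\rm success}=2^{5/6}N^{1/6}\,\Phi(2^{-1/3}\epsilon)-1+\tfrac38\,\Phi'(2^{-1/3}\epsilon)^2+o(1). \tag{2}
$$
The term in $\Phi'^2$ is strictly positive and is absent from [1]. The constant proposed there for $p=2/5$ must also be corrected (Theorem 6). Theorems 3 and 5 extend (1) to other myopic heuristics under a concentration hypothesis, which we verify for Generalized Unit Clause (GUC) on $2+p$-SAT.

The description of the unit clauses by a killed, reflected diffusion, and its Airy ground state, come from [1, 2]. The same diffusion underlies Aldous's work on critical random graphs [9]. Airy transforms for parabolic drift go back to Groeneboom [10]. Slowly varying Airy problems with an absorbing boundary were analysed by Maillard and Zeitouni [11] and by Mallein [12]. Our main tool is a deformed ground state that is accurate to $O(1/N)$ per step of the discrete process.

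## 2. Definitions and main result

### 2.1 Random formulas and greedy algorithms

Fix a probability vector $(p_2,\dots,p_K)$. A formula consists of $M$ independent clauses. Each has length $j$ with probability $p_j$, uniformly chosen distinct variables, and fair signs. The $2+p$-SAT model of [1] is the case $p_2=1-p$, $p_3=p$.

UP serves the unit clause of smallest index. We call a heuristic *myopic* if, whenever it is invoked, it either acts as R or selects a clause and satisfies a uniformly random literal of it. Its decisions may use only the past and present lengths of the clauses, and independent randomness. GUC is the myopic heuristic that selects a random shortest clause, as long as a clause remains.

A run fails if an empty clause, or *contradiction*, appears. For convenience we then discard that clause and let the run continue.

### 2.2 The success-to-failure transition

For the heuristic R, define the *profile*
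$$
d(t)=\alpha_R\,(1-t)\sum_{j=2}^K p_j\,j(j-1)\,2^{1-j}\,t^{j-2},\qquad 0\le t\le1, \tag{3}
$$
where the threshold $\alpha_R$ is fixed by $\max d=1$. It represents the number of 2-clauses per unassigned variable after $tN$ steps.

The points of $Z=\{t:d(t)=1\}$ are called *contacts*. A contact $t^*$ is *tangent* if $d'(t^*)=0$, and *secant* otherwise. Only $t^*=0$ can be secant. When $0\in Z$ we put $\beta=-d'(0)$, which lies in $[0,1]$ by (3).

### 2.3 Scaling functions

Let $a_1>a_2>\cdots$ be the zeros of $\mathrm{Ai}$, and let $m=\mathrm{Ai}'/\mathrm{Ai}$ on $(a_1,\infty)$. Airy's equation and the Hadamard product give
$$m'(z)=z-m(z)^2=-\sum_i(z-a_i)^{-2}.$$
Thus $m$ is a decreasing bijection onto $\mathbb R$. Write $z(\mu)$ for its inverse, and set
$$\bar c(\mu)=\mu^2-z(\mu)=-1/z'(\mu).$$
Then $\bar c>0$ and $\bar c\,'>0$. The standard Airy expansions [14, §9.7], which may be differentiated, give
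$$
m(z)=-\sqrt z-\frac1{4z}+O(z^{-5/2})\ \ (z\to+\infty),\qquad
\bar c(\mu)=\frac1{2|\mu|}+O(\mu^{-4})\ \ (\mu\to-\infty). \tag{4}
$$
With $z=z(\mu)$, define
$$
\Phi(\mu)=\frac12\int_0^\infty\bar c(\mu-y^2)\,dy,\quad
J(\mu)=\ln\big(2\sqrt\pi\,\mathrm{Ai}(z)\big)+\frac{\mu^3}3-\mu z,\quad
\Xi(\mu)=J(\mu)-\frac{\mu\,\bar c(\mu)}3-\frac16 . \tag{5}
$$
After a change of variable, $\Phi$ is the function of [1]. We have $J'=\bar c$ and $\Xi'=\frac23\bar c-\frac13\mu\bar c\,'$. Both $J$ and $\Xi$ equal $-\frac12\ln|\mu|+o(1)$ as $\mu\to-\infty$.

For $0<\beta\le1$ put $\kappa=1-2\beta$ and
$$
W(\zeta)=\begin{cases}2\sqrt\pi\,\kappa^{-1/6}\,\mathrm{Ai}(\kappa^{-2/3}\zeta),&\kappa>0,\\[2pt]
\sqrt\pi\,|\kappa|^{-1/6}\,(\mathrm{Bi}-i\,\mathrm{Ai})(|\kappa|^{-2/3}\zeta),&\kappa<0.\end{cases}
$$
In the closed first quadrant, where $W$ has no zero, let $U=W^{1-1/(2\beta)}$. The branch is the one for which $\arg W\to0$ along the positive axis. For $\kappa=0$ let $U(\zeta)=\exp(\frac23\zeta^{3/2})$. Define
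$$
A_\beta(\epsilon)=\frac{e^{-\epsilon^3/(6\beta)}}{\sqrt{2\pi\beta}}\int_0^\infty\Big[\operatorname{Re}\big(e^{i\epsilon y/(2\beta)}U(iy)\big)-e^{\epsilon y/(2\beta)}\operatorname{Im}U(y)\Big]dy. \tag{6}
$$
We shall see that this is finite and positive. Finally, set
$$
B_\beta=A_\beta\,e^{J/(2\beta)}\quad(\beta>0),\qquad B_0=e^{\Xi}/\sqrt{2\bar c}.
$$
Note that $B_0(\mu)\to1$ as $\mu\to-\infty$.

### 2.4 The main result

To a function $d_N$ on $[0,1]$ we associate
$$
\Psi_N(t)=\frac{N^{1/3}\,d_N(t)^2}{2(1-t)^{2/3}}\;\bar c\Big(N^{1/3}(1-t)^{1/3}\big(d_N(t)-1\big)\Big). \tag{7}
$$
Let $I_N(x)$ be the value of $\int_0^1\Psi_N$ for $d_N=(1+xN^{-1/3})\,d$.

**Theorem 1.** *Fix $(p_2,\dots,p_K)$, and let $M=\alpha_RN(1+\epsilon N^{-1/3})$ with $\epsilon=\epsilon_N$ bounded. For the heuristic R,*
$$
P_{\rm success}=(1+o(1))\,B(\epsilon)\,\exp\Big(-\max_{|x-\epsilon|\le1}\Big\{I_N(x)-\frac{\alpha_R}2N^{1/3}(x-\epsilon)^2\Big\}\Big), \tag{8}
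$$
*where $B=B_\beta$ if $d(0)=1$, and $B=1$ otherwise. If the number of clauses is instead Poisson with mean $M$, then $P_{\rm success}=(1+o(1))B(\epsilon)e^{-I_N(\epsilon)}$.*

There is no restriction on the number of contacts or on their orders. Sections 3 and 4 prove the theorem, and Sections 5 and 6 evaluate (8). The letters $c,C$ denote positive constants that may change from line to line.

## 3. Queue framework for the kinetics of search

### 3.1 Evolution of the unit clauses

Let $T$ be the number of assigned variables, and put
$$t=T/N,\qquad n=N-T,\qquad \lambda=1/(2n).$$
Let $C_j(T)$ be the number of clauses of length $j$.

Under a myopic heuristic, given the history of lengths and choices, the remaining clauses are independent and uniform on the unassigned variables (compare [3, 6]). This follows by induction, because the literal being set is independent of every clause other than the one it is taken from. Hence at each step every other clause of length $j$ is, independently, satisfied with probability $j\lambda$, shortened with probability $j\lambda$, and otherwise unchanged.

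Write $q'=\max(q-1,0)$. Out of $q$ unit clauses, $q'$ are left waiting. No contradiction occurs with probability $(1-\lambda)^{q'}$, and in that case $\Delta\sim{\rm Bin}(q',\lambda/(1-\lambda))$ of the waiting clauses are satisfied. Meanwhile some number $\xi_T$ of 2-clauses become unit clauses.

### 3.2 A queue with independent arrivals

We call $(d,d_N)$ *admissible* if the following conditions hold.

* The function $d:[0,1]\to[0,1]$ is Lipschitz, $d(1)=0$, the set $Z=\{d=1\}$ is finite and non-empty, and $d$ is real-analytic near $Z$. If $0\in Z$, then $\beta=-d'(0)\le1$.
* The functions $d_N\ge0$ are uniformly Lipschitz. Moreover $d_N-d=O(N^{-1/3})$, both uniformly on $[0,1]$ and in $C^3$ on a fixed neighbourhood of $Z$.

The *model queue* has independent arrivals $\xi_T$, each Poisson or of the form ${\rm Bin}(\cdot,1/n)$, with mean $d_N(t)+O(1/n)$. It starts empty and is the killed Markov chain with transition operator
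$$
\mathcal P_Th(q)=(1-\lambda)^{q'}\,\mathbb E\,h(q'-\Delta+\xi_T). \tag{9}
$$
Let $S_T$ be the probability that it is alive at time $T$, and $\pi_T$ its law given that it is alive.

For nondecreasing $h\ge0$ we have $\mathcal P_Th(q)\le(1-\lambda)^{q'}\mathbb Eh(q'+\xi_T)$. The two factors are monotone in opposite directions, so Chebyshev's association inequality gives
$$
\pi_{T+1}(h)\le\pi_T\big(\mathbb Eh(q'+\xi_T)\big). \tag{10}
$$

### 3.3 The last steps

**Lemma 1.** *Consider a myopic heuristic and a number of clauses that is $O(N)$, or Poisson with mean $O(N)$. Fix $t_1<1$ close enough to $1$, and let $T_1=\lfloor t_1N\rfloor$. Let $\mathcal A$ be the event that there is no contradiction up to time $T_1$. For large $N$,*
$$
\big(1-C(1-t_1)\big)\,\mathbb P\big(\mathcal A,\ C_1(T_1)\le N^{1/3}\big)-e^{-cN}\le P_{\rm success}\le\mathbb P(\mathcal A), \tag{11}
$$
*where $C$ does not depend on $t_1$.*

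*Proof.* Under R, the clauses evolve independently until they become unit. Each has length at least 2 at time $T_1$ with probability at most $K^2(n/N)^2$. Other myopic heuristics only remove additional clauses. So the number $D$ of such clauses is at most $C(1-t_1)^2N$, except with probability $e^{-cN}$.

Condition on the history, with such a value of $D$, and consider the clause–variable incidence graph at time $T_1$. The expected number of cycles through $j\ge2$ clauses is at most $(K^2D/n)^j$. The expected number of paths joining two unit clauses through $j\ge0$ other clauses is at most $(C_1^2/n)(K^2D/n)^j$. Hence, with probability $1-O((D+C_1^2)/n)$, the graph is a forest with at most one unit clause per tree.

A step of an algorithm obeying UP preserves this property and creates no empty clause. Indeed, deleting the assigned variable splits its tree into subtrees, each containing at most one shortened clause and no older unit clause. ∎

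## 4. The probability of success

**Proposition.** *Let $(d,d_N)$ be admissible, fix $t_1\in(\max Z,1)$, and let $T_1=\lfloor t_1N\rfloor$. For the model queue,*
$$
S_{T_1}=(1+o(1))\,B\,\exp\Big(-\int_0^{t_1}\Psi_N\Big),\qquad \pi_{T_1}(q)=O(\ln N).
$$
*Here $B=1$ if $0\notin Z$. Otherwise $B=B_\beta(\epsilon_0)$ with $\epsilon_0=N^{1/3}(d_N(0)-1)$.*

We cut $[0,T_1]$ into intervals of three kinds, treated in Sections 4.1–4.3. Throughout, $n\asymp N$, the $\xi_T$ have bounded exponential moments, and $\mathbb E\,\xi_T(\xi_T-1)=d_N^2+O(1/N)$. Put
$$\delta=1/\ln N,\qquad a=d_N(t)-1.$$
For $N^{-1/3}\le\theta\le\delta$ and $q\ge1$, the addition formula for $\cosh$ and the bound $\mathbb E(\xi_T-1)^2\le1+o(1)$ give
$$
\mathbb E\cosh\big(\theta(q'+\xi_T)\big)\le\cosh(\theta q)\,\exp\big(\tfrac12\theta^2+a\theta\tanh(\theta q)+o(\theta^2)\big). \tag{12}
$$
For $q=0$ the left side is $1+O(\theta^2)$.

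### 4.1 The success regime

**Lemma 2.** *Suppose that on $[T',T'']$ there are numbers $\eta_T\ge N^{-1/3}$ such that $1-d_N(t)\ge\eta_T$ and $\pi_T(q^3)=O(\eta_T^{-3})$. Then*
$$
\ln\frac{S_{T''}}{S_{T'}}=-\int_{T'/N}^{T''/N}\Psi_N+O\Big(N^{-2}\sum_T\eta_T^{-4}+N^{-1}\max_T\eta_T^{-3}\Big).
$$

*Proof.* By (9), $\ln(S_{T+1}/S_T)=-\lambda\pi_T(q')+O(N^{-2}\eta_T^{-2})$. For $u(q)=q(q-1)=q'(q'+1)$ we have
$$\mathcal P_Tu=u-2(1-d_N)q'+d_N^2+O\big((1+q)^3/N\big).$$
Average over $\pi_T$ and divide by $\pi_T(\mathcal P_T1)=1-O(N^{-1}\eta_T^{-1})$. This yields
$$
\lambda\pi_T(q')=\frac{\lambda}{2(1-d_N)}\Big(d_N^2+\pi_T(u)-\pi_{T+1}(u)\Big)+O(N^{-2}\eta_T^{-4}).
$$
By (4), the term containing $d_N^2$ equals $\int_t^{t+1/N}\Psi_N+O(N^{-2}\eta_T^{-4})$. Sum the other two terms by parts. The factor $\lambda/(1-d_N)$ is $O(N^{-1}\eta_T^{-1})$ and has increments $O(N^{-2}\eta_T^{-2})$, while $\pi_T(u)=O(\eta_T^{-2})$. This gives the stated error. ∎

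On an interval where $1-d\ge\delta$ we have $a\le-0.9\,\delta$. Using (12) separately for $\delta q\ge2$ and $\delta q<2$, and then (10), we get
$$\pi_{T+1}(\cosh\delta q)\le(1-\delta^2/4)\,\pi_T(\cosh\delta q)+C\delta^2 .$$
So if $\pi_T(\cosh\delta q)=O(1)$ at the start of the interval, this remains true throughout. Lemma 2 then applies with $\eta_T=\delta/2$, and its error is $o(1)$.

### 4.2 The critical regime at a tangent contact

**Lemma 3.** *Let $t^*$ be a tangent contact. Let $[T',T'']$ correspond to the component of $\{1-d\le\delta\}$ containing $t^*$, with endpoints rounded outwards. If $\pi_{T'}(\cosh\delta q)=O(1)$, then $\pi_{T''}(\cosh\delta q)=O(1)$ and*
$$
\ln\frac{S_{T''}}{S_{T'}}=-\int_{T'/N}^{T''/N}\Psi_N+\mathbf 1_{\{t^*=0\}}\ln B_0(\epsilon_0)+o(1).
$$

*Proof.* The interval has length $o(N)$, so errors $O(1/N)$ per step are negligible. For a large constant $L$, put
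$$\theta=\theta_T=\min\{\delta,\max(1-d(t),LN^{-1/3})\},\qquad\sigma=N^{1/3}\theta .$$
Treat $T$ as a real variable, and denote $d/dT$ by a dot. Tangency implies $d'^2=O(1-d)$, so
$$|a|+N^{-1/3}\asymp\theta,\qquad a\le CN^{-1/3},\qquad\dot a=O(\sqrt\theta/N).$$

*Step 1: the test function.* Define
$$
b=\Big(\frac1n+2\dot a\Big)^{1/3},\quad\rho=\frac{\dot a}{b^3},\quad\nu=\frac ab,\quad\mu=\nu+\rho\,z'(\nu),\quad\Lambda=\tfrac12b^2\,\bar c(\mu).
$$
By (4), $z'=O(\sigma)$ and $z'',z'''=O(1)$ at the relevant arguments. We have $b\asymp N^{-1/3}$ and $\rho=O(\sqrt\theta)$. Hence $\mu$ is bounded above and $1+|\mu|\asymp\sigma$.

For $j=1,2$, the $j$-th derivatives of $a$, $\rho$ and $N^{1/3}b$ are $O(N^{-j})$. Since $\rho\,\dot a/b=O(\theta N^{-2/3})=O(\sigma/N)$, differentiation gives, for $z=z(\mu)$,
$$
\dot\mu=\frac{\dot a}b+O\Big(\frac\sigma N\Big),\qquad
\dot z=z'(\nu)\frac{\dot a}b+O\Big(\frac{\sigma^2}N\Big),\qquad
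\ddot\mu=O(N^{-4/3}). \tag{13}
$$
For real $y\ge-\frac12$ let
$$
\phi(\mu,v)=\int_0^v\big(m(z(\mu)+s)-\mu\big)\,ds,\qquad f(T,y)=e^{\phi(\mu,by)},\qquad F_T(q)=f(T,q-\tfrac12).
$$
As $m$ is decreasing, $0<f\le1$.

Put $x=1+\theta|y|$ and $w=m(z+by)-\mu$. By (4), $m^{(j)}(z+by)=O(\sigma^{1-2j})$ for $j=1,2$. Since $by=O(x/\sigma)$, this gives $w=O(x/\sigma^2)$. It also shows that the first and second partial derivatives of $\phi$ are $O(1+|v|)$. Using $f_y=bwf$ and (13), we obtain
$$
\ln f=O\Big(\frac{x^2}{\sigma^3}\Big),\quad
\partial_y^jf=O\Big(\frac{x^j\theta^{j-3}}N\Big)\ (j=1,2,3),\quad
\partial_T^jf=O\Big(\frac{x^{2j}}{N^{2j/3}}\Big)\ (j=1,2). \tag{14}
$$

The equation $m'=z-m^2$ gives $f_{yy}=b^2(by-\bar c(\mu)-2\mu w)f$. Also $f_T=(\dot zw+\dot b\,yw-\dot\mu\,by)f$. With $\mathcal L=\frac12\partial_y^2+a\partial_y-\lambda y$, it follows that
$$
\frac{f_T+\mathcal Lf}{f}+\Lambda
=w\Big[\dot z-z'(\nu)\frac{\dot a}b+\dot b\,y\Big]+y\,\big[\dot a-b\dot\mu\big]=O\Big(\frac{x^2}N\Big). \tag{15}
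$$
Indeed, by (13) the two brackets are $O(x\sigma^2/N)$ and $O(\theta/N)$.

*Step 2: one step of the chain.* Let $q\ge1$ and $y=q-\frac12$, and apply (9) to $F_{T+1}$. By (14), dropping $\Delta$ costs $O(x^2N^{-2}\theta^{-3})=O(x^2/N)$. Expand $f(T+1,y+\xi_T-1)$ to second order, using
$$
\mathbb E(\xi_T-1)=a+O(1/N),\quad\mathbb E(\xi_T-1)^2=1+O(\theta),\quad(1-\lambda)^{q'}=1-\lambda y+O(x^2/N).
$$
Together with (14), this gives $\mathcal P_TF_{T+1}(q)=(f+\mathcal Lf)(T+1,y)+O(x^3/N)$.

Now use (15), the time derivatives in (14), and the bounds $\Lambda=O(N^{-2/3})$ and $\dot\Lambda=O(N^{-4/3})$. With $g_T(q)=\cosh(\theta_Tq)$, we get
$$
\big|e^{\Lambda_T}\mathcal P_TF_{T+1}-F_T\big|\le Cx^4/N\le Cg_T/N. \tag{16}
$$
This also holds at $q=0$. For $\mathcal P_Th(0)=\mathcal P_Th(1)$ for every $h$, while $f_y(T,0)=0$ and (14) give $F_T(1)-F_T(0)=O(1/N)$.

*Step 3: control of long queues.* Choose $L\ge1$ so large that $\Lambda\le\theta^2/10$ and $|d_N-d|\le\theta/10$. This is possible because $\Lambda$ does not depend on $L$. Since $\theta_{T+1}-\theta_T=o(1/N)$, inequality (12) and the killing factor give, for $q\ge1$,
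$$
\ln\frac{e^{\Lambda_T}\mathcal P_Tg_{T+1}(q)}{g_T(q)}\le\tfrac35\theta^2+a\theta\tanh(\theta q)-\frac q{3N}+o(\theta^2).
$$
Suppose $\theta q\ge6L^3$. If $1-d\ge LN^{-1/3}$, then $a\le-0.9\,\theta$. Otherwise $\theta=LN^{-1/3}$, $a\le\theta$ and $q/(3N)\ge2\theta^2$. In both cases the right side is at most $-\theta^2/5$.

If $\theta q<6L^3$, including $q=0$, the left side is at most $C\theta^2$, and $F_T(q)\ge c$ by (14). Therefore, for some constant $C_*$,
$$
e^{\Lambda_T}\mathcal P_Tg_{T+1}\le(1-\theta^2/6)\,g_T+C_*\theta^2F_T. \tag{17}
$$

Let $X_T$ and $G_T$ be the products of $S_T\exp(\sum_{i=T'}^{T-1}\Lambda_i)$ with $\pi_T(F_T)$ and $\pi_T(g_T)$ respectively. By (16) and (17),
$$|X_{T+1}-X_T|\le CG_T/N,\qquad G_{T+1}\le(1-\theta^2/6)G_T+C_*\theta^2X_T.$$
At time $T'$, either the queue is empty or $\theta=\delta$ and $\sigma\to\infty$. In both cases $\pi_{T'}(F_{T'})\to1$ and $\pi_{T'}(g_{T'})=O(1)$. So $G_{T'}\le DX_{T'}$ for some constant $D\ge12C_*$.

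If $G_T\le DX_T$, then $G_{T+1}\le D(1-\theta^2/12)X_T$ and $X_{T+1}\ge(1-CD/N)X_T$. Since $\theta^2\ge N^{-2/3}$, we get $G_{T+1}\le DX_{T+1}$. By induction, $\pi_T(g_T)\le D$ and $X_{T+1}=(1+O(1/N))X_T$ on the whole interval. By (14), $\pi_{T''}(F_{T''})\to1$. Hence
$$\ln(S_{T''}/S_{T'})=-\sum_{T=T'}^{T''-1}\Lambda_T+o(1).$$

*Step 4: summation.* Let $\mu_0=n^{1/3}a$. From $b=n^{-1/3}(1-2\rho)^{-1/3}$ we obtain
$$
\mu=\mu_0+\rho\big(z'(\mu_0)-\tfrac23\mu_0\big)+O(\theta\sigma),\qquad n^{-2/3}\rho=\dot\mu_0+O(\sigma/N).
$$
Since $\bar c^{(j)}=O(\sigma^{-1-j})$ and $z'=-1/\bar c$, Taylor's formula gives
$$
\Lambda=\frac{\bar c}{2n^{2/3}}+\dot\mu_0\Big(\frac23\bar c-\frac13\mu_0\bar c\,'-\frac{\bar c\,'}{2\bar c}\Big)+O\Big(\frac1N\Big)
=\frac{\Psi_N(t)}N+\frac d{dT}\ln B_0(\mu_0)+O\Big(\frac1N\Big).
$$
Here $\bar c$ and $\bar c\,'$ are evaluated at $\mu_0$, and the second equality uses $d_N^2=1+O(\theta)$.

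As $\dot\Lambda=O(N^{-4/3})$, the sum of the $\Lambda_T$ may be replaced by an integral. At an endpoint other than $T=0$ we have $\mu_0\to-\infty$, so $B_0(\mu_0)\to1$. At $T=0$ we have $\mu_0=\epsilon_0$. ∎

### 4.3 The critical regime at a secant contact

**Lemma 4.** *Suppose that $0\in Z$ and $\beta>0$. Fix $t_0>0$ such that $1-d(t)\ge\beta t/2$ on $[0,t_0]$, and let $T_0=\lfloor t_0N\rfloor$. Then $\pi_{T_0}(\cosh\delta q)=O(1)$, $A_\beta>0$, and*
$$\ln S_{T_0}=-\int_0^{t_0}\Psi_N+\ln B_\beta(\epsilon_0)+o(1).$$

*Proof.* By passing to subsequences we may assume $\epsilon_0\to\epsilon$. Let $\hat Q_0=0$ and $\hat Q_{T+1}=\hat Q'_T+\xi_T$. Then
$$\hat Q'_T=\max_{0\le j\le T}\sum_{i=T-j}^{T-1}(\xi_i-1).$$
By Donsker's theorem for triangular arrays, $N^{-1/3}\hat Q_{\lfloor sN^{2/3}\rfloor}$ converges in law on compact intervals to a process $R_s$. This is Brownian motion with drift $\epsilon-\beta s$, started and reflected at $0$.

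By (9), $S_T=\mathbb E\prod_{i<T}(1-\lambda_i)^{\tilde Q_i'}$, where $\tilde Q$ is the queue with the removals $\Delta$ but without killing. We have $0\le\hat Q-\tilde Q\le\sum\Delta$. Up to time $sN^{2/3}$ this sum is bounded in probability, since its compensator is at most $C\sum\hat Q_i/N$. Bounded convergence therefore gives
$$
S_{\lfloor sN^{2/3}\rfloor}\to\mathbb E\,e^{-\frac12\int_0^sR},\qquad
\int_0^{sN^{-1/3}}\Psi_N\to\frac{J(\epsilon)-J(\epsilon-\beta s)}{2\beta}. \tag{18}
$$

Now let $s$ be large and $sN^{2/3}\le T\le T_0$. For every $j\le T$, the sum $\sum_{i=T-j}^{T-1}(\xi_i-1)$ has mean at most $-j\beta t/5$. For $0\le v\le1$ we have $\ln\mathbb Ee^{v(\xi_i-1)}\le v\,\mathbb E(\xi_i-1)+2v^2$. Doob's inequality with $v=\beta t/10$ thus gives
$$\mathbb P(\hat Q'_T>y)\le e^{-\beta ty/10}.$$
By (10), $\pi_T$ is stochastically dominated by the law of $\hat Q_T$. This proves the first assertion. It also shows that Lemma 2 applies on $[sN^{2/3},T_0]$ with $\eta_T=\beta t/4$ and error $O(s^{-3})$.

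Hence every limit point of $\ln S_{T_0}+\int_0^{t_0}\Psi_N$ lies within $O(s^{-3})$ of the finite number
$$\ln\mathbb E\,e^{-\frac12\int_0^sR}+\frac{J(\epsilon)-J(\epsilon-\beta s)}{2\beta}.$$
The two quantities therefore have a common finite limit, as $N\to\infty$ and $s\to\infty$ respectively. By Lemma 5 in Appendix A, this limit is $\ln A_\beta(\epsilon)+J(\epsilon)/(2\beta)$. ∎

*Proof of the Proposition.* Remove from $[0,T_1]$ the intervals of Lemmas 3 and 4. What remains is a bounded number of intervals on which $1-d\ge\delta$, covered by Section 4.1. The bound $\pi_T(\cosh\delta q)=O(1)$ holds at $T=0$ and passes from each interval to the next. Adding the estimates proves both claims. ∎

### 4.4 Proof of Theorem 1

*A Poisson number of clauses.* Let the number $\mathbf M$ of clauses be Poisson with mean $\alpha_RN(1+xN^{-1/3})$, where $x$ is bounded. Under R, until it becomes unit, each clause evolves independently, with the same law as if the variables were assigned in a fixed order. A clause of length $j$ thus becomes unit at the step $T\to T+1$ with probability
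$$2^{1-j}\binom T{j-2}(n-1)\Big/\binom Nj .$$
By Poisson splitting, the $\xi_T$ are independent Poisson variables with means $(1+xN^{-1/3})d(t)+O(1/N)$. The unit clauses therefore form a model queue.

We have $I_N=O(N^{1/3})$, and (4) gives $\int_{t_1}^1\Psi_N\le C(1-t_1)$. Apply the Proposition and Lemma 1, and then let $t_1\to1$. The success probability in this model is
$$P^{\rm Po}(x)=(1+o(1))\,B(x)\,e^{-I_N(x)},$$
locally uniformly in $x$.

*A fixed number of clauses.* The argument of $\bar c$ in $I_N(x)$ is $(1-t)^{1/3}(xd-N^{1/3}(1-d))$. It is bounded above and tends to $-\infty$ for almost every $t$. By dominated convergence, $I_N'$ and $I_N''$ are $o(N^{1/3})$, locally uniformly.

The maximum in (8) is therefore attained at a point $x_N=\epsilon+o(1)$ satisfying $I_N'(x_N)=\alpha_RN^{1/3}(x_N-\epsilon)$. Its value is
$$
I_N(\epsilon)+(1+o(1))\frac{I_N'(\epsilon)^2}{2\alpha_RN^{1/3}}. \tag{19}
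$$

Take $\mathbf M$ Poisson with mean $\bar M=\alpha_RN(1+x_NN^{-1/3})$, so that $\bar M-M=N^{1/3}I_N'(x_N)=o(N^{2/3})$. Let $\mathcal S$ be the event of success. Then
$$
P_{\rm success}=P^{\rm Po}(x_N)\,\frac{\mathbb P(\mathbf M=M\mid\mathcal S)}{\mathbb P(\mathbf M=M)} .
$$
By Stirling's formula, the denominator is equivalent to $(2\pi\bar M)^{-1/2}\exp(-\frac12\alpha_RN^{1/3}(x_N-\epsilon)^2)$. Since $B$ is continuous and positive, it remains to show that the numerator is equivalent to $(2\pi\bar M)^{-1/2}$.

Fix $y\in\mathbb R$ and put $v=y/\sqrt{\bar M}$. The mean $\bar Me^v$ corresponds to a parameter $x=x_N+N^{1/3}v+O(N^{-1/2})$. Hence $I_N(x)-I_N(x_N)=(\bar M-M)v+o(1)$, and
$$
\mathbb E\big[e^{v(\mathbf M-M)}\mid\mathcal S\big]=e^{\bar M(e^v-1)-vM}\,\frac{P^{\rm Po}(x)}{P^{\rm Po}(x_N)}\longrightarrow e^{y^2/2}.
$$
So, given $\mathcal S$, the variable $(\mathbf M-M)/\sqrt{\bar M}$ is asymptotically standard normal.

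To obtain the local form, write $\mathbf M=\mathbf M'+\mathbf M''$, where $\mathbf M''$ counts the clauses that never become unit. This variable is Poisson with mean $\varrho\bar M$, where $\varrho=1-\sum_jp_j2^{1-j}\ge\frac12$. It is independent of $(\mathbf M',\mathcal S)$. Dividing characteristic functions shows that, given $\mathcal S$, the variable $(M-\mathbf M'-\varrho\bar M)/\sqrt{\bar M}$ tends to a centred normal law of variance $1-\varrho$.

Now condition on $\mathbf M'$ and apply the uniform local limit theorem to $\mathbf M''$. Then $\sqrt{\bar M}\,\mathbb P(\mathbf M=M\mid\mathcal S)$ tends to the convolution, at $0$, of the centred normal densities of variances $\varrho$ and $1-\varrho$. This equals $(2\pi)^{-1/2}$. ∎

## 5. The power-law class

In Sections 5 and 6 there is a single contact $t^*$. Away from it, (4) shows that $\Psi_N$ tends to
$$\psi(t)=\frac{d(t)^2}{4(1-t)(1-d(t))}.$$
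For a contact of order one or two, let $E$ be the finite part of $\int_0^1\psi$. This is the limit of $\int_{|t-t^*|>h}\psi$ as $h\to0$, after subtracting the multiples of $1/h$ and $\ln h$.

### 5.1 Results for 2-SAT and its family

**Theorem 2.** *In the setting of Theorem 1, suppose that $Z=\{0\}$ and $\beta>0$. Then*
$$
P_{\rm success}=(1+o(1))\,A_\beta(\epsilon)\,e^{-E}\,(\beta^3N)^{-1/(12\beta)}. \tag{20}
$$
*This covers $2+p$-SAT with $p<\frac25$, for which*
$$\alpha_R=\frac1{1-p},\qquad\beta=\frac{2-5p}{2(1-p)},\qquad E=\frac{(1-\beta)\ln\beta}{4\beta}-\frac{3-\beta}8.$$

*Proof.* Consider any admissible pair with this contact. On $[sN^{-1/3},t_1]$, with $s$ large, (4) gives $\Psi_N=\psi+O(N^{-1/3}t^{-2})$. The error integrates to $O(1/s)$. Combining this with (18) and letting $s\to\infty$, we find
$$
\int_0^{t_1}\Psi_N=\frac{J(\epsilon_0)}{2\beta}+\frac{\ln(\beta N^{1/3})}{4\beta}+E-\int_{t_1}^1\psi+o(1). \tag{21}
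$$
For R, let $t_1\to1$. The term in $J$ cancels against the one in $B_\beta$. Differentiation under the integral gives $I_N'=O(1)$, so the correction in (19) vanishes. The constants for $2+p$-SAT follow from $d(t)=(1-t)(1+(1-\beta)t)$. ∎

The function $H$ computed numerically in [1] is thus $H=\frac{\ln\beta}{4\beta}-\ln A_\beta$. For $p=\frac14$, formula (6) gives
$$A_{1/2}(0)=\frac{\sqrt3}{2\sqrt\pi}\Big(\frac32\Big)^{2/3}\Gamma\Big(\frac53\Big),$$
so $H\approx0.2016$, against the numerical value $0.20157$ of [1]. For $p=\frac13$ and $\epsilon=0$, formula (6) is the integral of $1/\mathrm{Ai}$ that also governs acyclicity of critical random digraphs [13]. The value computed there gives $H\approx-0.208$, as found in [1].

### 5.2 Universality

Say that a myopic heuristic, run on $O(N)$ clauses, *follows* the admissible pair $(d,d_N)$ if the following holds. For every $t_1<1$ there is $c>0$ such that, for large $N$ and $\ln N\le y\le N^{1/8}$,
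$$
\mathbb P\Big(\max_{T\le t_1N}\Big|\frac{C_2(T)}{n}-d_N(t)\Big|>\frac y{\sqrt N}\Big)\le e^{-cy^2}. \tag{22}
$$
Appendix B proves this for GUC on $2+p$-SAT in its critical window, for every $p\in[0,1]$.

**Theorem 3.** *Suppose that a myopic heuristic follows an admissible pair with $Z=\{0\}$ and $\beta>0$. Then (20) holds, with $\epsilon=N^{1/3}(d_N(0)-1)$ and with $E$ computed from $d$. This applies to GUC on $2+p$-SAT for $p<\frac25$, with the same threshold and the same $\beta$ as for R.*

*Proof.* Put $d_N^\pm=\max(d_N\pm2y/\sqrt N,0)$. The pairs $(d,d_N^\pm)$ are admissible. Consider the model queues with arrivals ${\rm Bin}(\lfloor nd_N^\pm\rfloor,1/n)$, and let $S^\pm$ be their survival probabilities at time $T_1$.

Couple them with the algorithm as follows. At each step, use the same random variable in all three systems for the fate of the $i$-th waiting unit clause. Do likewise for the $i$-th potential arrival. Outside the event in (22), the true arrivals lie between the two model arrivals. By induction the queue lengths are ordered, and a shorter queue survives whenever a longer one does. Lemma 1 and the Proposition give
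$$
\big(1-C(1-t_1)-o(1)\big)S^+-e^{-cy^2}-e^{-cN}\le P_{\rm success}\le S^-+e^{-cy^2}. \tag{23}
$$
Take $y=\ln N$. This changes $\epsilon_0$ by $o(1)$, and the additive errors are smaller than any power of $N$. Evaluate $S^\pm$ by the Proposition and (21), and let $t_1\to1$. ∎

## 6. The stretched-exponential class

Call a contact *quadratic* if $1-d(t)\sim\omega(t-t^*)^2$ with $\omega>0$. Put $k=(1-t^*)^{1/3}$. Put $r=2k^{-5/2}\omega^{-1/2}$ if $t^*>0$, and $r=\omega^{-1/2}$ if $t^*=0$.

### 6.1 Results for 3-SAT and its class

**Theorem 4.** *In the setting of Theorem 1, with exactly $M$ clauses, suppose that $Z=\{t^*\}$ is a quadratic contact with $t^*>0$. Then*
$$
-\ln P_{\rm success}=rN^{1/6}\,\Phi(k\epsilon)+E+\frac{r^2k^2}{2\alpha_R}\,\Phi'(k\epsilon)^2+o(1). \tag{24}
$$

*Proof.* Consider any admissible pair with a quadratic contact. Put $\epsilon^*=N^{1/3}(d_N(t^*)-1)$ and $t=t^*+N^{-1/6}y$. For $t$ in a small fixed neighbourhood of $t^*$, the argument of $\bar c$ in (7) is
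$$k(\epsilon^*-\omega y^2)+N^{-1/6}(u_1y+u_3y^3)+O\big((t-t^*)^2(1+y^2)\big),$$
with bounded coefficients $u_1,u_3$. Since $\bar c^{(j)}=O((1+y^2)^{-1-j})$ there, Taylor's formula gives
$$
\Psi_N(t)=\frac{N^{1/3}}{2k^2}\,\bar c\big(k(\epsilon^*-\omega y^2)\big)+N^{1/6}\,\Omega(y)+O(1), \tag{25}
$$
where $\Omega$ is odd and $\Omega(y)=O(1/(1+|y|))$.

Integrate over $|t-t^*|\le h$. The odd term cancels. By (4), the first term contributes
$$rN^{1/6}\Phi(k\epsilon^*)-\frac1{2k^3\omega h}+o(1).$$
For R we have $\epsilon^*=\epsilon$, and the rest of $[0,1]$ contributes $E+1/(2k^3\omega h)+O(h)+o(1)$. Letting $h\to0$, we obtain
$$I_N(\epsilon)=rN^{1/6}\Phi(k\epsilon)+E+o(1).$$
The same substitution and dominated convergence give $N^{-1/6}I_N'(\epsilon)=rk\,\Phi'(k\epsilon)+o(1)$. Now apply (19). ∎

For $2+p$-SAT with $p>\frac25$ we have $\alpha_R=24p/(2+p)^2$, $k^3=(2+p)/(6p)$, $\omega=k^{-6}$ and $r=2\sqrt k$. Moreover
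$$
E=\frac{3p(p-4)}{2(p+2)^2}-\frac{3p}{2(5p-2)}+\frac14\ln\frac{p+2}{5p-2},\qquad
\frac{r^2k^2}{2\alpha_R}=\frac{(2+p)^3}{72p^2}.
$$
The case $p=1$ is (2).

The prediction of [1] consists of the first two terms of (24). By Theorem 1, it is correct up to $o(1)$ for a Poisson number of clauses, but not in the model with $M$ clauses for which it was made. The two models differ because a change of order $\sqrt N$ in $M$ changes $N^{1/6}\Phi(k\epsilon)$ by an amount of order one.

### 6.2 Universality

**Theorem 5.** *Suppose that a myopic heuristic follows an admissible pair whose only contact $t^*\ge0$ is quadratic. Let $\epsilon^*=N^{1/3}(d_N(t^*)-1)$. Then*
$$-\ln P_{\rm success}=rN^{1/6}\,\Phi(k\epsilon^*)+O(N^{1/12}).$$
*This applies to GUC on $2+p$-SAT for $p\ge\frac25$.*

*Proof.* The derivation of (23) did not use the type of the contact. Fix $t_1$ with $C(1-t_1)\le\frac12$, and take $y=y_0N^{1/12}$. Replacing $d_N$ by $d_N^\pm$ changes $\epsilon^*$ by $O(N^{-1/12})$. The term $\Omega$ in (25) integrates to $O(\ln N)$, even when $t^*=0$. The Proposition therefore gives
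$$-\ln S^\pm=rN^{1/6}\Phi(k\epsilon^*)+O(N^{1/12}).$$
If the constant $y_0$ is large enough, $e^{-cy^2}=o(S^\pm)$, and (23) concludes the proof. ∎

### 6.3 The special case $p=2/5$

**Theorem 6.** *For the heuristic R on $2+\frac25$-SAT, with $M=\frac53N(1+\epsilon N^{-1/3})$ clauses and $\epsilon$ bounded,*
$$
-\ln P_{\rm success}=N^{1/6}\Phi(\epsilon)+\frac{\ln N}{24}-\frac58
-\frac34\,\Xi(\epsilon)+\frac12\ln\big(2\bar c(\epsilon)\big)+\frac3{10}\Phi'(\epsilon)^2+o(1).
$$

*Proof.* Here $d=1-t^2$, so $t^*=0$, $k=\omega=r=1$ and $E=-\frac58$. In (25), the odd term is $\Omega(y)=\frac y2\,\Xi'(\epsilon-y^2)$. Over $0\le t\le h$ it contributes
$$\tfrac14\big[\Xi(\epsilon)-\Xi(\epsilon-h^2N^{1/3})\big]=\tfrac14\Xi(\epsilon)+\tfrac14\ln(hN^{1/6})+o(1).$$
Also $\int_h^1\psi=\frac1{4h}-\frac14\ln h+E+O(h)$. Arguing as for Theorem 4, we find
$$I_N(\epsilon)=N^{1/6}\Phi(\epsilon)+\tfrac1{24}\ln N+\tfrac14\Xi(\epsilon)-\tfrac58+o(1),\qquad N^{-1/6}I_N'(\epsilon)=\Phi'(\epsilon)+o(1).$$
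Insert this in (8) and (19), with $B=B_0$. ∎

The first three terms are those proposed in [1]. The additional terms do not cancel: their sum is $-\frac18\ln|\epsilon|+o(1)$ as $\epsilon\to-\infty$.

### 6.4 Longer clauses

Theorem 4 covers $K$-SAT for every $K\ge3$, with
$$t^*=\frac{K-2}{K-1},\qquad\omega=\frac{(K-1)^3}{2(K-2)},\qquad\alpha_R=\frac{2^{K-1}}K\Big(\frac{K-1}{K-2}\Big)^{K-2}.$$

Mixtures can have flatter contacts. Suppose that the only contact satisfies $1-d\sim\omega|t-t^*|^\ell$ with $\ell\ge3$. The substitution $t=t^*+N^{-1/(3\ell)}y$ and dominated convergence give
$$
-\ln P_{\rm success}\sim I_N(\epsilon)\sim\frac{N^{(1-1/\ell)/3}}{2k^2}\int\bar c\big(k(\epsilon-\omega|y|^\ell)\big)\,dy .
$$
The integral is over $\mathbb R$, or over $[0,\infty)$ if $t^*=0$. This confirms the exponent predicted in [1].

Since $\bar c\,'>0$, the derivative $I_N'$ has the same order as $I_N$. The correction in (19) is then of order $N^{(1-2/\ell)/3}$. Thus fixing the number of clauses changes the probability of success by a factor that is itself a stretched exponential.

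## 7. Discussion and perspectives

For the heuristic R, formula (8) separates three effects. The integral $I_N$ adds up the local rates at which contradictions appear. The factor $B$ accounts for a queue that starts empty at a critical time. The maximum over $x$ accounts for the fixed number of clauses.

Two questions remain open here. For GUC with $p\ge\frac25$, we have not determined the terms of $\ln P_{\rm success}$ below the order $N^{1/12}$. Also, the heuristics based on literal degrees that are discussed in [1] are not myopic in our sense, so the universality theorems do not cover them.

## Appendix A. Exact solution of the diffusion problem

**Lemma 5.** *Let $0<\beta\le1$ and $\epsilon\in\mathbb R$. Let $R$ be Brownian motion with drift $\epsilon-\beta s$, started and reflected at $0$. The integral (6) converges and is continuous in $\epsilon$, and*
$$\lim_{s\to\infty}(\beta s)^{1/(4\beta)}\,\mathbb E\,e^{-\frac12\int_0^sR}=A_\beta(\epsilon).$$

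*Proof.* *Step 1: Airy estimates.* For $\kappa\ne0$ we have $\kappa^2W''=\zeta W$. The function $W$ has no zero, and satisfies $W(\zeta)\sim\zeta^{-1/4}\exp(-\frac2{3\kappa}\zeta^{3/2})$, in the closed first quadrant if $\kappa>0$ and in the closed upper half-plane if $\kappa<0$. The second case follows from the identity $(\mathrm{Bi}-i\mathrm{Ai})(z)=2e^{-i\pi/6}\mathrm{Ai}(e^{-2i\pi/3}z)$ [14, §9.2].

For $\zeta$ in the first quadrant and $y\ge0$, put $V(\zeta,y)=U(\zeta)W(\zeta+\kappa y)/W(\zeta)$. If $\kappa=0$, put $V=U(\zeta)e^{-y\sqrt\zeta}$ instead. In all cases
$$
V_{yy}=(\zeta+\kappa y)V,\qquad V_y(\zeta,0)=-2\beta\,U'(\zeta),\qquad U(\zeta)\sim\zeta^{\kappa/(8\beta)}e^{\zeta^{3/2}/(3\beta)}, \tag{A.1}
$$
$$
|V(\zeta,y)|\le C(1+|\zeta|)^{1/4}\,|U(\zeta)|\,\exp\Big(-\int_0^y\operatorname{Re}\sqrt{\zeta+\kappa y'}\,dy'\Big). \tag{A.2}
$$
So $V$ decays faster than exponentially along upward vertical lines, uniformly in $y$.

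For real $\zeta\ge0$, the function $V$ is real if $\kappa\ge0$. If $\kappa<0$, then $\operatorname{Im}W$ is bounded on $\mathbb R$, $|W(\zeta+\kappa y)|\le C|W(\zeta)|$ and $\arg W(\zeta)=O(1/|W(\zeta)|)$. Since $V=W(\zeta)^{-1/(2\beta)}W(\zeta+\kappa y)$, it follows that, uniformly in $y$,
$$
|\operatorname{Im}V(\zeta,y)|\le Ce^{-c\zeta^{3/2}}\qquad(\zeta\ge0). \tag{A.3}
$$

*Step 2: a martingale.* Let $\Gamma$ run along the real axis from $+\infty$ to a point $\zeta_0\ge0$, and then vertically upwards. Define
$$
v(\mu,y)=\int_\Gamma\operatorname{Im}\big[e^{\mu\zeta/(2\beta)}V(\zeta,y)\,d\zeta\big],\qquad h(\mu,y)=e^{-\mu y-\mu^3/(6\beta)}\,v(\mu,y).
$$
By Cauchy's theorem, $v$ does not depend on $\zeta_0$. Taking $\zeta_0=0$ shows that $h(\epsilon,0)=\sqrt{2\pi\beta}\,A_\beta(\epsilon)$.

The estimates of Step 1 give convergence and justify differentiation under the integral. By (A.1) and one integration by parts,
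$$2\beta v_\mu=v_{yy}-\kappa yv,\qquad v_y(\mu,0)=\mu\,v(\mu,0).$$
Equivalently,
$$-\beta h_\mu+\tfrac12h_{yy}+\mu h_y-\tfrac12yh=0,\qquad h_y(\mu,0)=0.$$
By Itô's formula, $h(\epsilon-\beta s,R_s)\,e^{-\frac12\int_0^sR}$ is a local martingale. It is a true martingale, because $|h|\le Ce^{Cy}$ for bounded $\mu$, and the maximum of $R$ over a bounded interval has Gaussian tails. With $u=\beta s-\epsilon$, we get
$$
h(\epsilon,0)=\mathbb E\big[h(-u,R_s)\,e^{-\frac12\int_0^sR}\big]. \tag{A.4}
$$

*Step 3: the limit $u\to\infty$.* Take $\zeta_0=u^2$. This is the saddle point of $-u\zeta/(2\beta)+\zeta^{3/2}/(3\beta)$, where the value is $-u^3/(6\beta)$ and the second derivative is $1/(4\beta u)$. For $\zeta=u^2+i\tau$ with $\tau\ge0$ we have
$$\operatorname{Re}\zeta^{3/2}\le u^3-c\min(\tau^2/u,\tau^{3/2}).$$
By (A.3), the horizontal part of $\Gamma$ contributes $O(e^{uy-u^3/(3\beta)})$ to $h(-u,y)$. Laplace's method on the vertical part therefore gives
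$$h(-u,y)=(1+o(1))\sqrt{2\pi\beta}\;u^{1/(4\beta)}\qquad\text{uniformly for }0\le y\le1.$$

Since $\kappa\ge-1$, on the vertical part we have $\operatorname{Re}\sqrt{\zeta+\kappa y'}\ge u/\sqrt2$ for $y'\le u^2/2$. Hence (A.2) gives, for all $y\ge0$,
$$|h(-u,y)|\le Cu^C\big(e^{uy/3}+e^{uy-u^3/3}\big).$$

By time reversal, $R_s$ has the law of $\max_{0\le\tau\le s}(\mathsf B_\tau-u\tau+\beta\tau^2/2)$, where $\mathsf B$ is a standard Brownian motion. This is at most $\max_{\tau\le s}(\mathsf B_\tau-(u-\epsilon)\tau/2)$. Thus $\mathbb P(R_s>y)\le e^{-(u-\epsilon)y}$. The same maximum is at most $O(u)$ plus an exponential variable of rate $u+1$, so $\mathbb Ee^{uR_s}\le e^{O(u^2)}$.

Consequently the event $R_s>1$ contributes $o(1)$ to (A.4), and its probability is exponentially small in $u$. We conclude that
$$h(\epsilon,0)=(1+o(1))\sqrt{2\pi\beta}\;u^{1/(4\beta)}\,\mathbb E\,e^{-\frac12\int_0^sR}+o(1).\qquad∎$$

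## Appendix B. Concentration for GUC

Consider GUC on $2+p$-SAT with $\alpha N$ clauses. Its trajectory is known from [1, 4] to be described by the strictly concave function
$$D_\alpha(t)=\alpha\Big(1-p+\frac{3p}4t(2-t)\Big)+\ln(1-t).$$
Define $\alpha_G$ by $\max D_{\alpha_G}=1$, and let $\alpha=\alpha_G(1+\epsilon N^{-1/3})$ with $\epsilon$ bounded. The functions $d=\max(D_{\alpha_G},0)$ and $d_N=\max(D_\alpha,0)$ form an admissible pair with a single contact.

* For $p<\frac25$, we have $\alpha_G=1/(1-p)$, and the contact is secant with $\beta=1-\frac32p\alpha_G$.
* For $p\ge\frac25$, the contact is quadratic, with $\omega=(1-t^*)^{-2}=\frac32p\alpha_G$ and $\epsilon^*=\epsilon\,(1-\ln(1-t^*))$.

**Lemma 6.** *GUC satisfies (22) for this pair.*

*Proof.* Put $Y=C_1+C_2$, $\chi_T=\mathbf 1_{\{Y_T=0\}}$, $\ell_T=N^{-1}\sum_{i<T}\chi_i$ and $\eta=y/\sqrt N$. Let $\tilde C_3=\max(C_3-\chi_T,0)$. By Section 3.1, the conditional means given the past are
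$$
\mathbb E\,C_3(T+1)=\tilde C_3\Big(1-\frac3n\Big),\qquad
\mathbb E\,Y_{T+1}=(Y_T-1+\chi_T)\Big(1-\frac1n\Big)+\frac{3\tilde C_3}{2n}.
$$
Consider the three processes $Y_T/n$, $\;N^2C_3(T)/(n(n-1)(n-2))$ and $N^{-1}\sum_{i<T}\xi_i$, for $T\le t_1N$. Their martingale increments, multiplied by $N$, have bounded conditional exponential moments. By the maximal Chernoff bound, outside an event of probability $Ce^{-cy^2}$, their martingale parts are $O(\eta)$ and their initial values are within $O(\eta)$ of their means. We work outside that event.

The second process then equals $p\alpha+O(\eta)$ minus a term lying in $[0,C\ell_T]$. Inserting this in the equation for $Y$ gives, for $T'\le T$ and $t'=T'/N$,
$$
\frac{Y_T}{N-T}-\frac{Y_{T'}}{N-T'}=D_\alpha(t)-D_\alpha(t')+\sum_{i=T'}^{T-1}\frac{\chi_i}{N-i}-\mathcal E+O(\eta),\qquad0\le\mathcal E\le C_*\ell_T(t-t'). \tag{B.1}
$$

*Upper bound.* Let $T'$ be the last zero of $Y$ up to time $T$, or $0$ if there is none. By concavity and $D_\alpha(0)\ge0$, we have $D_\alpha(t')\ge\min(0,D_\alpha(t))$. So (B.1) gives $Y_T/n\le d_N(t)+O(\eta)$.

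*Lower bound.* Fix $t_0>0$ with $C_*t_0\le\frac12$ and $d(t_0)>0$. For $t\le t_0$, equation (B.1) with $T'=0$ gives
$$Y_T/n\ge D_\alpha(t)+\ell_T/2-O(\eta).$$
Comparing with the upper bound, we get $\ell_T=O(\eta)$ and $Y_T/n=D_\alpha(t)+O(\eta)$.

This estimate persists up to the first zero of $Y$ after $t_0N$, because $\ell_T$ is constant until then. At that zero, $D_\alpha=O(\eta)$. By concavity, $d_N=O(\eta)$ from then on, and the upper bound suffices. Thus $Y_T/n=d_N(t)+O(\eta)$ for all $T\le t_1N$.

*Unit clauses.* We have $C_1(T)\le1+\max_j\sum_{i=T-j}^{T-1}(\xi_i-1)$, and the conditional mean of $\xi_T$ is at most $Y_T/n$. Since $D_\alpha''\le-1$ and $\max D_\alpha=1+O(N^{-1/3})$, we have $\int\max(d_N-1,0)=O(N^{-1/2})$. Hence $C_1=O(\eta N)$, and so $C_2/n=d_N+O(\eta)$. Rescaling $y$ by a constant gives (22). ∎
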